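# Misaligned rasters and change-of-support in Poisson point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing consistency theory for pixel-based analysis of point patterns requires the pixels to shrink, unless the covariates are known within each pixel. We study what can be learned when the pixel size stays fixed and the region grows. A covariate and the counts of a Poisson process are recorded on two randomly placed, axis-parallel grids. The covariate and the intensity are arbitrary bounded functions satisfying a weak mean-square continuity condition. Their point-level association can be estimated uniformly consistently if and only if no moiré frequency of the two grids has an atom. Thus a common grid always fails, while independently randomised grids succeed. We find the minimax rate over all estimators and all such pairs of grids. Presence/absence data behave differently. For a correct loglinear model in dimension at least two, with two covariates sampled at pixel centres, no pair of grids makes the coefficients uniformly estimable from one presence/absence map. Two maps suffice when they and the covariate raster use independently randomised grids.

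## 1. Introduction

This paper concerns inference about a spatial point process from rasters whose pixels are not small. In Geographical Information Systems (GIS), a pattern of mineral deposits or landslides is commonly reduced to counts or presence/absence indicators on a grid. Each covariate is reduced to one value per pixel. The scientific question, however, concerns the covariate at the points themselves.

Baddeley et al. [1] showed that pixel regression on a fine grid approximates a loglinear Poisson model. They asked how much is lost by discretisation and which fitting method is best. For Lipschitz covariates, their consistency theorem [1, Theorem 10] needs the pixel diameter to vanish faster than the reciprocal of the area surveyed. For irregular covariates they located the difficulty in the sufficient statistic, the sum of the covariate over the data points. Their remedy, splitting pixels, requires the exact geometry inside each pixel.

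At fixed resolution, the difficulty is the ecological fallacy [13]. Without a model, a single zoning yields only bounds [4, 9]. On a fixed lattice, with an unknown residual spectrum, even the sign of an effect is unidentified [10]. The usual response is to model the variation within pixels, and to treat any misalignment between layers as a further loss of information [5, 15].

We show that suitable misalignment removes the obstruction, without stationarity and without a model for the variation within pixels.

The underlying idea has precedents for stationary signals. Random sampling [14] and coprime sampling [17] reduce or remove aliasing. Closest to our setting, Grainger et al. [6] show that the cross-spectrum of two stationary fields sampled on different grids is aliased only over the intersection of the dual lattices. Recovering a function from interval averages is boxcar deconvolution [11]. From the deconvolution literature we borrow telescoping sums [7] and ridge regularisation [8]. Randomising the grid in place of the specimen is the design-based approach of stereology [2], and subtracting overlapping zones is known in disclosure control as differencing [3]. To our knowledge, the criterion, the minimax rate and the two presence/absence theorems below are new.

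## 2. Summary of findings

Throughout, grids are axis-parallel, pixel sides lie in a fixed range, and the study region is a cube of side $\ell\to\infty$. The unknown functions are bounded and have mean-square regularity $\alpha\in(0,1]$, as defined in Section 4.

### 2.1. Choice of grids

Let $p_r$ and $q_r$ be the pixel sides along axis $r$ for the covariate and the counts. The mean of the sufficient statistic can be estimated uniformly consistently exactly when none of the variables $k/p_r+l/q_r$ has an atom, for integers $(k,l)\ne(0,0)$.

### 2.2. Estimation

The best worst-case error is of order $\ell^{-\alpha/(2\alpha+3)}$ if the covariate is sampled at pixel centres, and $\ell^{-\alpha/(2\alpha+5)}$ if it is averaged over pixels. Choosing all side lengths and positions independently and uniformly attains these rates. No other pair of grids improves on them.

### 2.3. Presence and absence

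Suppose the loglinear model is correct, the dimension is at least two, and covariates are sampled at pixel centres. The general picture is then as follows.

| Response data | Grids | Coefficients uniformly estimable? |
|---|---|---|
| Counts | shared with the covariates | No (Section 3) |
| Counts | independently randomised | Yes (Corollary 3) |
| One presence/absence map | any | No, already with two covariates (Theorem 4) |
| Two presence/absence maps | all three independently randomised | Yes (Theorem 5) |

### 2.4. Plan of paper

Section 3 gives an example and Section 4 the definitions. Sections 5 and 6 treat counts, and Section 7 treats presence/absence data. Conclusions are in Section 8 and proofs in Appendix A.

## 3. Motivating example

Cut the region into strips of width $1/4$ across the first axis. Let $\phi\neq0$ be smooth, supported in $(0,1)$ and odd about $1/2$. Put $f(u)=\sum_i s_i\phi(4u_1-i)$, summing over complete strips, with independent random signs $s_i$. The intensity $e^f$ is loglinear in the covariate $f$ with slope $+1$, and in the covariate $-f$ with slope $-1$.

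Record the counts, and the covariate at pixel centres, on one grid with sides at least 1. The integral of $e^f$ across a whole strip does not depend on its sign. Hence the counts involve only the signs of strips containing a pixel edge. The covariate values involve only the signs of strips containing a pixel centre, and these are different strips.

The data therefore have the same distribution under both slopes. Enlarging the region or randomising the grid does not help. By Corollary 3, recording the covariate on a second, independently randomised grid makes the slope estimable.

## 4. Definitions

Let $W=[0,\ell]^d$ and $n=\ell^d$, with $\ell$ large. Fix $\alpha\in(0,1]$, $K\ge 9d$ and $b>1$. Constants $c,C>0$ never depend on $\ell$ or on the unknown functions.

Let $\mathcal B_\ell$ consist of the Borel functions $f:\mathbb R^d\to[-K,K]$ that vanish outside $W$ and satisfy

$$\int |f(u+v)-f(u)|^2\,du\le Kn|v|^\alpha\qquad(v\in\mathbb R^d).\tag{1}$$

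For suitable $K$, the case $\alpha=1$ includes bounded Lipschitz functions on $W$ and indicators of sets with perimeter $O(n)$. Smaller $\alpha$ allows fractal boundaries.

The covariate $Z$ and the intensity $\lambda\ge0$ are unknown members of $\mathcal B_\ell$, and $X$ is a Poisson process with intensity $\lambda$. The target is

$$\theta=\frac1n\int Z(u)\lambda(u)\,du=\frac1n\,\mathbb E\sum_{x\in X}Z(x).$$

The *covariate grid* has rectangular pixels with sides $p\in[1,b]^d$ and volume $a_p$. The *response grid* has sides $q\in[1,b]^d$ and pixel volume $a_q$. We observe both grids and the number of points in each response pixel. As in [1], the covariate is recorded in one of two ways:

- **Sampling** ($\kappa=1$): its value at the centre of each covariate pixel.
- **Averaging** ($\kappa=2$): its mean over each covariate pixel.

Thus $\kappa$ is the number of aggregated layers. The *nodes* $\tau$ of the response grid are its pixel corners. The nodes $\sigma$ of the covariate grid are its centres under sampling and its corners under averaging.

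A *design* is a joint distribution for the two grids, independent of $X$, under which each grid is uniformly positioned given its own side lengths. The grids may be dependent, or identical. The minimax risk of a design is

$$\mathcal R_\ell=\inf_{\tilde\theta}\ \sup_{Z,\lambda}\ \mathbb E|\tilde\theta-\theta|,$$

where the expectation is over the grids and $X$.

**Definition 1.** A design is *nonresonant* if, for every axis $r$ and every $(k,l)\in\mathbb Z^2\setminus\{0\}$, the *moiré frequency* $k/p_r+l/q_r$ has no atom.

**Definition 2.** A finite collection of grids is *generic* if all their side lengths have a bounded joint density, not depending on $\ell$, and their positions are conditionally independent and uniform.

## 5. Effect of the choice of grids

**Theorem 1.** *Fix a design that does not depend on $\ell$, with either sampling or averaging. If it is nonresonant, then $\mathcal R_\ell\to0$. Otherwise $\liminf\mathcal R_\ell>0$.*

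The proof is in Appendices A.2 and A.4.

**Example 1.** Take square pixels with sides $p$ and $\zeta p$, where $p$ is atomless and $\zeta$ is a constant. The design is nonresonant exactly when $\zeta$ is irrational. Identical and nested grids fail, even if independently shifted. The ratio $\sqrt2$ succeeds.

**Example 2.** A design with a deterministic pixel side is resonant. Some randomness of scale is needed because the unknown functions may be periodic.

## 6. Optimal estimation from counts

### 6.1. The minimax rate

**Theorem 2.** *There are $c>0$ and $\ell_0$ such that, for every $\ell\ge\ell_0$ and every design, including designs that depend on $\ell$,*

$$\mathcal R_\ell\ \ge\ c\,\ell^{-\alpha/(2\alpha+2\kappa+1)}.$$

*For generic grids, the estimator (3) below satisfies*

$$\sup_{Z,\lambda}\mathbb E|\tilde\theta-\theta|\ \le\ C\,\ell^{-\alpha/(2\alpha+2\kappa+1)}.$$

The proof is in Appendices A.3 and A.4. The upper bound uses only the intensity of $X$ and the inequality $\operatorname{var}\sum_{x\in X}H(x)\le C\int_W H^2$. It therefore also holds for clustered processes satisfying that inequality.

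The exponent has a simple interpretation. Along one axis, about $\ell h$ nodes of one grid fall within $h$ of a node of the other. Differentiating $\kappa$ times across these gaps gives a random error of order $h^{-\kappa}(\ell h)^{-1/2}$, to be balanced against a bias $h^\alpha$. The dimension does not appear because the least favourable functions vary along only one axis.

### 6.2. The estimator

Write $\hat f(\omega)=\int f(u)e^{-2\pi i\omega\cdot u}du$. We first work on one axis, with sides $p,q$ and nodes $\sigma,\tau\in\mathbb R$.

Let $\chi$ be smooth, even and nonincreasing in $|\omega|$, equal to 1 for $|\omega|\le1/(4b)$ and to 0 for $|\omega|\ge1/(2b)$. Put $\psi_0=\chi$ and $\psi_j(\omega)=\chi(2^{-j}\omega)-\chi(2^{1-j}\omega)$. Let $J$ be the largest integer with $2^J\le\ell^{1/(2\alpha+2\kappa+1)}$. Set $R_0=1$ and $R_j=\lceil2^{9(J-j)/8}\rceil$ for $1\le j\le J$. Define

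$$\nu^j_\tau(du)=\frac1{R_j}\sum_{m=1}^{R_j}\mathbb I\{\tau-mq\le u<\tau\}\,du .$$

Under averaging, define $\mu^j_\sigma$ in the same way with $p$ in place of $q$. Under sampling, let $\mu^j_\sigma=\delta_\sigma$.

With $s_q(\omega)=\int_0^qe^{-2\pi i\omega u}du$, define real weight functions by

$$\hat w_0=\frac{\psi_0}{s_q\,\overline{s_p}^{\,\kappa-1}},\qquad \hat w_j=2\pi i\omega\,(-2\pi i\omega)^{\kappa-1}\psi_j\quad(j\ge1).$$

The denominator does not vanish on the support of $\psi_0$. Form the signed measure

$$\Gamma=\sum_{j=0}^J\ pq\sum_{\sigma,\tau}w_j(\sigma-\tau)\,\mu^j_\sigma\otimes\nu^j_\tau.\tag{2}$$

Let $\Gamma_r$ be this measure for axis $r$. Let $\tilde\lambda$ equal the count divided by $a_q$ on each response pixel. The estimator is

$$\tilde\theta=\frac1n\int Z(u)\,\tilde\lambda(u')\prod_{r=1}^d\Gamma_r(du_r,du_r').\tag{3}$$

Under averaging, the density of $\mu_\sigma^j$ is constant on pixels. Hence in both schemes (3) is a finite bilinear form in the two observed rasters.

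### 6.3. Regression coefficients

Let $\boldsymbol Z$ be a vector covariate of fixed dimension, with components in $\mathcal B_\ell$ and

$$n^{-1}\int\boldsymbol Z\boldsymbol Z^{\mathrm T}\ge K^{-1}I.\tag{4}$$

Let $\beta^\circ$ maximise the expected exact loglikelihood

$$L(\beta)=n^{-1}\int_W\big(\lambda\,\beta^{\mathrm T}\boldsymbol Z-e^{\beta^{\mathrm T}\boldsymbol Z}\big)$$

over $|\beta|\le K$. This is the target of maximum likelihood from exact coordinates, whether or not the loglinear model holds.

**Corollary 3.** *Suppose the grids are generic, $\lambda\in\mathcal B_\ell$, and $\boldsymbol Z$ is as above and is sampled. Apply (3) to each component, and let $\tilde\beta$ maximise*

$$\tilde L(\beta)=\beta^{\mathrm T}\tilde\theta-\frac{a_p}n\sum_{\sigma\in W}e^{\beta^{\mathrm T}\boldsymbol Z(\sigma)}$$

*over $|\beta|\le K$. Then $\mathbb E|\tilde\beta-\beta^\circ|\le C\ell^{-\alpha/(2\alpha+3)}$.*

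*If instead $\boldsymbol Z$ consists of the indicators of a partition of $W$ and is averaged, then $n^{-1}\int_We^{\beta^{\mathrm T}\boldsymbol Z}$ is known. Using it as the second term of $\tilde L$ gives the bound $C\ell^{-\alpha/(2\alpha+5)}$.*

The proof is in Appendix A.3.

## 7. Presence/absence data

Now assume that $\lambda=e^{\beta^{\mathrm T}\boldsymbol Z}$ on $W$ and that $\boldsymbol Z$ is sampled. Let $\mathcal M_\ell$ be the class of pairs $(\boldsymbol Z,\beta)$ with $|\beta|\le K$ and $\boldsymbol Z$ as in Section 6.3. A *presence/absence map* records only which pixels contain a point.

### 7.1. One map

**Theorem 4.** *Let $d\ge2$, let $K$ be sufficiently large, and let the model have an intercept and two covariates. For any designs, and any estimator based on the covariate raster and one presence/absence map,*

$$\liminf_{\ell\to\infty}\ \sup_{\mathcal M_\ell}\ \mathbb P\{|\tilde\beta-\beta|\ge1/2\}\ \ge\ 1/2 .$$

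The proof, in Appendix A.5, constructs two smooth covariates of which exactly one affects the intensity. The data carry no information about which one it is.

### 7.2. Two maps

Suppose the same pattern is mapped on two response grids, with corners $\tau$ and $\tau'$. Put $h=\ell^{-1/(6d)}$. Call $(\sigma,\tau,\tau')$ a *triple* if $\tau\in[0,\ell-1]^d$ and both $\sigma$ and $\tau'$ lie in $\tau+(0,h]^d$.

For a triple, let $P$ be the pixel of the first map with lower corner $\tau$. Let $P'$ be the pixel of the second map with upper corner $\tau'$. They meet in the small box $S=\prod_r[\tau_r,\tau'_r)$. Let $Y$ indicate presence in $P'$. Let $V$ indicate absence from all pixels of the first map that meet $P'$, other than $P$.

When $V=1$, the variable $Y$ is the presence indicator of $S$. The two coarse maps thus contain a sample of very fine pixels. Let $\tilde\beta$ maximise

$$Q(\beta)=\sum_{\text{triples}}V\Big(Y\beta^{\mathrm T}\boldsymbol Z(\sigma)-|S|\,e^{\beta^{\mathrm T}\boldsymbol Z(\sigma)}\Big),\qquad|\beta|\le K.$$

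**Theorem 5.** *If the three grids are generic, then $|\tilde\beta-\beta|=O_P(\ell^{-\alpha/(12d)})$, uniformly over $\mathcal M_\ell$.*

The proof is in Appendix A.6.

## 8. Conclusions and recommendations

For the classes considered here, whether change-of-support bias can be removed depends on the relation between the grids. When the resolution cannot be improved, layers should be recorded on independently randomised grids and retained on those grids. Counts should be kept where possible. If only presence can be recorded, a second map on another random grid restores consistency under the loglinear model.

The rates are slow, and we have not studied finite-sample performance. The lower bound of Theorem 2 concerns $\theta$ with an unrestricted intensity; it is not claimed for the coefficients of a correct loglinear model. The rate in Theorem 5 is not claimed to be optimal. Rotated and irregular grids are not covered.

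## Appendix A: Proofs

### A.1. Preliminaries

Apply Plancherel's identity to (1) for a shift $v$ along axis $r$, and average over $0\le v\le1/t$. The average of $4\sin^2(\pi v\omega_r)$ exceeds 1 when $|\omega_r|>t$. By Cauchy–Schwarz,

$$\int_{|\omega_r|>t}|\hat Z\hat\lambda|\,d\omega\le Knt^{-\alpha}.\tag{5}$$

The law of generic grids is at most a constant multiple of the law with independent side lengths uniform on $[1,b]$. In upper bounds for generic grids we therefore assume the latter law.

For one-dimensional lattices with independent uniform positions, Parseval's identity on the torus gives the classical formula (cf. [12])

$$\mathbb E\Big[\Big\|pq\sum_{\sigma,\tau}G(\sigma,\tau)-\int G\Big\|^2\Bigm|p,q\Big]=\sum_{(k,l)\ne0}\|\hat G(k/p,l/q)\|^2.\tag{6}$$

Here $G$ is bounded and compactly supported, with values in a separable Hilbert space. The analogous formula holds for one lattice.

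**Lemma 6.** *Let the side lengths be independent and uniform on $[1,b]$, and let $G$ be nonrandom and as above.*

*(a) In one variable, $\mathbb E\sum_{k\ne0}\|\hat G(k/p)\|^2\le C\|G\|_2^2$.*

*(b) In two variables,*

$$\mathbb E\sum_{(k,l)\ne0}\|\hat G(k/p,l/q)\|^2\le C\Big(\|G\|_2^2+\big\|{\textstyle\int} G\,d\sigma\big\|_2^2+\big\|{\textstyle\int} G\,d\tau\big\|_2^2\Big).$$

*(c) For a uniformly positioned grid in $\mathbb R^d$ and a bounded Borel $f$ vanishing outside $W$,*

$$\mathbb E\Big|a_p\sum_\sigma f(\sigma)-\int f\Big|\le C\|f\|_\infty\, n\ell^{-1/2}.$$

*Proof.* The density of $k/p$ at $\omega$ is $|k|/((b-1)\omega^2)$ if $1\le k/\omega\le b$, and zero otherwise. At most $b|\omega|$ integers qualify, so these densities sum to at most $b^2/(b-1)$. Plancherel's identity gives (a). It also gives (b), on separating the terms with $kl\ne0$, $k=0$ and $l=0$.

For (c), replace sums by integrals one axis at a time, conditioning on the other axes. Each step applies (a) to a function on $[0,\ell]$ bounded by $C\ell^{d-1}\|f\|_\infty$. ∎

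### A.2. Consistency for nonresonant designs

In this subsection only, $\sigma$ and $\tau$ run over pixel centres. For any point $u$, let $\lambda^\flat(u)$ be the mean of $\lambda$ over the $q$-box centred at $u$. Define $Z^\flat$ likewise with $p$ under averaging, and put $Z^\flat=Z$ under sampling. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, let

$$g(\omega)=\prod_r\operatorname{sinc}(p_r\omega_r)^{\kappa-1}\operatorname{sinc}(q_r\omega_r).$$

Fix $T,\eta>0$ and a smooth, even, compactly supported $\chi_T$ with values in $[0,1]$, equal to 1 on $[-T,T]^d$. Put $\hat w=\chi_T\,g/(g^2+\eta)$. As $p,q$ vary, $w$ stays in a bounded set of Schwartz functions.

With $N_\tau$ the pixel count, consider the estimator $(a_p/n)\sum_{\sigma,\tau}w(\sigma-\tau)Z^\flat(\sigma)N_\tau$. Given the grids, its variance is $O(1/n)$ and its mean is

$$M=\frac{a_pa_q}n\sum_{\sigma,\tau}F(\sigma,\tau),\qquad F(\sigma,\tau)=w(\sigma-\tau)Z^\flat(\sigma)\lambda^\flat(\tau).$$

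Let $\bar M=n^{-1}\iint F=n^{-1}\int\hat w\,g\,\overline{\hat Z}\hat\lambda$. By (5),

$$\mathbb E|\bar M-\theta|\le dKT^{-\alpha}+K^2\sup_{\omega\in[-T,T]^d}\mathbb E\frac{\eta}{g(\omega)^2+\eta}.$$

The side lengths are atomless, so $g(\omega)\ne0$ almost surely for each $\omega$. By Dini's theorem the supremum tends to zero as $\eta\downarrow0$. It remains to prove that $\mathbb E|M-\bar M|\to0$ uniformly, for fixed $T$ and $\eta$.

Convolve $Z$ and $\lambda$ with a smooth probability density supported in a ball of radius $\varepsilon<1$. By (1), each changes by at most $Cn\varepsilon^{\alpha/2}$ in $L^1$. Each grid is uniformly positioned and lattice sums of $|w|$ are bounded. Hence $M$ and $\bar M$ change by at most $C\varepsilon^{\alpha/2}$ in mean, with $C$ independent of $\varepsilon$. It suffices to treat the smoothed functions for fixed $\varepsilon$.

Every derivative of $F$ now has $L^1$ norm $O(n)$. Poisson summation gives

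$$|M-\bar M|\le n^{-1}\sum_{(k,l)\in\mathbb Z^{2d}\setminus\{0\}}|\hat F(k/p,l/q)|,$$

where division is coordinatewise. The terms, including the factor $n^{-1}$, are at most $C(1+|k|+|l|)^{-2d-1}$. So it is enough to treat one term.

Put $\xi=k/p+l/q$, and let $f_v(u)=Z(u+v)\lambda(u)$ with the original functions. Writing out the convolutions in $F$, whose kernels are probability densities with uniformly bounded supports, gives

$$|\hat F(k/p,l/q)|\le C\int(1+|v|)^{-d-1}|\hat f_v(\xi)|\,dv .$$

The function $f_v$ is nonrandom, so

$$\mathbb E|\hat f_v(\xi)|^2\le K^4n\int_{[-\ell,\ell]^d}|\mathbb Ee^{-2\pi i\xi\cdot u}|\,du .$$

Wiener's theorem states that the mean squared modulus of a characteristic function over large cubes tends to the sum of the squared atoms. By nonresonance $\xi$ has no atoms. The right side is therefore $o(n^2)$, uniformly in $v,Z,\lambda$. This proves the first half of Theorem 1. ∎

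### A.3. Upper bounds for generic grids

Write $D=2\kappa+1$ and $\bar w_j(v)=C2^{j(\kappa+1)}(1+2^j|v|)^{-2}$. Then $|w_j|\le\bar w_j$. The derivatives $\partial_p,\partial_q,\partial_p\partial_q$ of $w_0$ are also bounded by $\bar w_0$. The other weights do not depend on $p,q$. Since $9\kappa/8<D/2$,

$$\sum_{j=0}^JR_j^\kappa\,2^{jD/2}\le C2^{JD/2}.\tag{7}$$

Let $\bar\Gamma$ be the mean of (2) over the positions of the grids. Put $\Delta_R(t)=R^{-1}\sum_{m=1}^Re^{-2\pi imt}$. The function $\tau\mapsto\nu_\tau^j(g)$ has Fourier transform $\hat g(\omega)(1-\Delta_{R_j}(q\omega))/(2\pi i\omega)$. Hence, for real $f$ and $g$, $\bar\Gamma(f\otimes g)=\int\Psi\,\overline{\hat f}\hat g$, where

$$\Psi(\omega)=\psi_0(\omega)+\sum_{j=1}^J\psi_j(\omega)\big(1-\Delta_{R_j}(q\omega)\big)\big(1-\overline{\Delta_{R_j}(p\omega)}\big)^{\kappa-1},\qquad|\Psi|\le4 .$$

**Lemma 7.** *Let $F$ be a nonrandom Borel function on $[0,\ell]^2$, extended by zero, with values in the unit ball of a separable Hilbert space. Then $\mathbb E\|(\Gamma-\bar\Gamma)(F)\|^2\le C\ell\,2^{JD}$.*

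*Proof.* The $j$th term of $\Gamma(F)$ is $pq$ times the lattice sum of

$$G_{p,q}(\sigma,\tau)=w_j(\sigma-\tau)\,(\mu^j_\sigma\otimes\nu^j_\tau)(F).$$

Its conditional variance is given by (6). To use Lemma 6 we must remove the dependence of $G_{p,q}$ on $p$ and $q$.

The measure $\nu^j_\tau$ equals its value at $q=1$ plus $\int_1^qR_j^{-1}\sum_m m\,\delta_{\tau-mt}\,dt$. The same holds for $\mu_\sigma^j$ under averaging. Consequently

$$G_{p,q}=G^{00}+\int_1^pG^{10}_s\,ds+\int_1^qG^{01}_t\,dt+\int_1^p\!\!\int_1^qG^{11}_{s,t}\,dt\,ds .$$

Each of the functions $G^{00},G^{10}_s,G^{01}_t,G^{11}_{s,t}$ is nonrandom and has norm at most $CR_j^\kappa\bar w_j(\sigma-\tau)$. Each vanishes outside $[0,\ell+bR_j]^2$, and $R_j\le2\ell$.

Since $\|\bar w_j\|_2^2+\|\bar w_j\|_1^2\le C2^{jD}$, the bound of Lemma 6(b) for each of them is $CR_j^{2\kappa}\ell\,2^{jD}$. Apply Minkowski's inequality, enlarging the ranges of $s$ and $t$ to $[1,b]$. The $j$th term of $(\Gamma-\bar\Gamma)(F)$ then has root mean square at most $CR_j^\kappa(\ell2^{jD})^{1/2}$. Now use (7). ∎

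*Proof of the upper bound in Theorem 2.* The density of $\nu_\tau^j$ is constant on response pixels. So, given the grids, the mean of (3) is obtained by replacing $\tilde\lambda$ with $\lambda$. Expand

$$\prod_r\Gamma_r=\sum_{A\subseteq\{1,\dots,d\}}\ \prod_{r\in A}(\Gamma_r-\bar\Gamma_r)\prod_{r\notin A}\bar\Gamma_r .$$

**Bias.** The term $A=\emptyset$ contributes $n^{-1}\int\overline{\hat Z}\hat\lambda\prod_r\Psi_r(\omega_r)$. We have $|\Delta_R(t)|\le\min\{1,(2R\operatorname{dist}(t,\mathbb Z))^{-1}\}$. For $|\omega|\ge1/(4b)$, the fractional parts of $p\omega$ and $q\omega$ have uniformly bounded densities. Hence

$$\mathbb E|\Delta_R(q\omega)|\le CR^{-1}\log(2R)\le CR^{-17/18},$$

and likewise for $p$. By the choice of $R_j$,

$$\mathbb E|\Psi(\omega)-1|\le C\min\{1,(2^{-J}|\omega|)^{17/16}\}.$$

Use $|\prod_r\Psi_r-1|\le C\sum_r|\Psi_r-1|$ and sum (5) over dyadic ranges. Since $17/16>\alpha$, this term differs from $\theta$ by at most $C2^{-J\alpha}$ in mean.

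**Aliasing.** Let $A\neq\emptyset$. Condition on the axes outside $A$ and integrate over their coordinates first. By Plancherel's identity and $|\Psi|\le4$, the result is a function of the remaining coordinates bounded by $C\ell^{d-|A|}$.

Apply Lemma 7 successively to the axes in $A$. At each step take as Hilbert space the $L^2$ space of the grid variables already treated. The contribution of $A$ has root mean square at most

$$Cn^{-1}\ell^{d-|A|}(\ell2^{JD})^{|A|/2}=C(2^{JD}/\ell)^{|A|/2}.$$

**Poisson variation.** We have $\tilde\theta=n^{-1}\sum_{x\in X}H(x)$, where $H$ depends on $Z$ and the grids. It satisfies $|H(x)|\le C\prod_rH_r(x_r)$, with

$$H_r(t)=\sum_jR_j^{\kappa-1}\sum_{t<\tau\le t+R_jq_r}\ \sum_\sigma\bar w_j(\sigma-\tau).$$

The innermost sum is at most $C2^{j(\kappa+1)}$. Given the response grid, its mean is at most $C2^{j\kappa}$, so its mean square is at most $C2^{jD}$. There are $R_j$ values of $\tau$, so (7) gives $\mathbb EH_r(t)^2\le C2^{JD}$. The axes are independent, so the mean conditional variance of $\tilde\theta$ is at most $C(2^{JD}/\ell)^d$.

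Since $2^{JD}\le\ell$, the total error is at most $C2^{-J\alpha}+C(2^{JD}/\ell)^{1/2}$. This has the stated order. ∎

*Proof of Corollary 3.* By (4), $-\nabla^2L\ge cI$ on $|\beta|\le K$. The first-order conditions at the two maximisers give

$$c|\tilde\beta-\beta^\circ|\le\sup_{|\beta|\le K}|\nabla\tilde L-\nabla L|.$$

The linear part of this difference is $\tilde\theta-\theta$, which Theorem 2 controls. Under sampling, expand $\boldsymbol Ze^{\beta^{\mathrm T}\boldsymbol Z}$ in powers of $\beta$ and apply Lemma 6(c) to each coefficient. This bounds the mean supremum of the remaining part by $C\ell^{-1/2}$. For an averaged partition, the remaining part is zero. ∎

### A.4. Lower bounds for counts

We use functions that depend only on the first coordinate within $W$. Suppose $|f|\le2$ and $|f(u)-f(u')|\le|u-u'|^{\alpha/2}$ on $W$. Then $f\mathbb I_W\in\mathcal B_\ell$, because the left side of (1) is at most $(1+8\sqrt d)n|v|^\alpha$. All functions $Z,\lambda$ below have this property, and $\lambda>0$, when $\varepsilon$ is a small enough constant.

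We reveal the pixel integrals of $\lambda$, from which the counts can be simulated. The problem becomes one-dimensional. The data are the grids, the integrals $\int_0^\tau\lambda$, and either $Z(\sigma)$ or $\int_0^\sigma Z$.

Let $\ell^{-1/3}\le h\le h_0$, where $h_0<1/4$ is a small constant. A *block* is an interval $[ih,(i+1)h)\subset[1,\ell-1]$. It contains at most one node of each grid. A *coincidence* is a pair $(\sigma,\tau)$ in the same block. Fix a smooth $\varphi$ with compact support in $(0,1)$ and $\int\varphi^2=1$. Note that $\ell^{-1/2}=o(h^\alpha)$.

**Lemma 8.** *Fix $c_1,C_1>0$. Let $\mathcal A$ be a nonrandom set of blocks of total length at least $c_1\ell$. Suppose that, with probability at least $c_1$, it contains at most $C_1h^{-2\alpha-2\kappa}$ coincidences. Then $\mathcal R_\ell\ge ch^\alpha$ for large $\ell$.*

*Proof.* Take independent random signs $s_i$. Take independent coefficients $\zeta_j$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put

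$$f(u)=\varepsilon h^{\alpha/2}\sum_{i\in\mathcal A}s_i\varphi'(u/h-i),\qquad g_1(u)=\varepsilon\sum_j\zeta_j(1-|8u-j|)_+,$$

and let $g_2$ be an independent copy of $g_1$. Compare the two priors

$$Z=f+g_1,\qquad\lambda=1\pm f+g_2 .$$

Then $\theta=\pm\ell^{-1}\int f^2+O_{L^2}(\ell^{-1/2})$, since the other terms average bounded, centred fields with finite dependence range. The number $\ell^{-1}\int f^2$ is nonrandom and at least $ch^\alpha$.

Condition on the grids. For each corner node in $\mathcal A$, reserve two tent functions of the corresponding $g_1$ or $g_2$, one supported on each side of the node and within distance $1/2$. For each sampling node in $\mathcal A$, reserve one tent of height at least $1/2$ at the node. Different nodes receive different coefficients. Reveal all unreserved coefficients.

The primitive $F(u)=\int_0^uf$ equals $\varepsilon h^{1+\alpha/2}s_i\varphi(u/h-i)$ on block $i\in\mathcal A$ and vanishes elsewhere. At a corner node $u$, reveal

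$$\big(\zeta_{\rm left}+8F(u)/\varepsilon,\ \ \zeta_{\rm right}-8F(u)/\varepsilon\big),$$

with $\pm F$ in place of $F$ for the response grid. At a sampling node, reveal the reserved coefficient plus $f(\sigma)$ divided by $\varepsilon$ times the tent height. The revealed quantities determine the data.

In block $i$, the covariate node yields a vector $\boldsymbol\zeta+s_ia$ and the response node yields $\boldsymbol\zeta'\pm s_ia'$. Here $|a|\le Ch^{\alpha/2+\kappa-1}$ and $|a'|\le Ch^{\alpha/2+1}$. Blocks are independent, and a block without a coincidence has the same law under both priors.

Let $\varrho$ denote the density of a reserved vector. Define $P_a$ and $r_a$ by $\varrho(x\mp a)=P_a(x)(1\pm r_a(x))$. At a coincidence the two densities are $P_a(x)P_{a'}(y)(1\pm r_a(x)r_{a'}(y))$. Since $\sqrt\varrho$ is Lipschitz with compact support,

$$\int P_ar_a^2\le\int\big(\sqrt{\varrho(x-a)}-\sqrt{\varrho(x+a)}\big)^2dx\le C|a|^2 .$$

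The Hellinger affinity of the two densities is therefore

$$\iint P_aP_{a'}\sqrt{1-r_a^2r_{a'}^2}\ \ge\ 1-C|a|^2|a'|^2\ \ge\ 1-Ch^{2\alpha+2\kappa}.$$

On the event in the hypothesis, the product of these affinities is bounded below. Le Cam's inequality $\int\min(dP_+,dP_-)\ge\frac12(\int\sqrt{dP_+dP_-})^2$ [16, Lemma 2.3] shows that the two laws of the data overlap by a fixed amount. The sum of the two Bayes risks is thus at least $ch^\alpha-O(\ell^{-1/2})$. ∎

**Lemma 9.** *Fix $c_1>0$. Suppose that, with probability at least $c_1$, there are $\eta_0,\eta_1\in[-6,6]$ such that every coincidence satisfies $\sigma-\tau=h(\eta_0+\eta_1\tau/\ell)$. Then $\mathcal R_\ell\ge ch^\alpha$ for large $\ell$.*

*Proof.* Take a parameter $z=(t,\vartheta_0,\vartheta_1)$ near $z_0=(1,0,0)$, and independent uniform phases $\Phi_i$. On block $i$, write $\psi(u)=tu/h+\Phi_i$ and $\vartheta(u)=\vartheta_0+\vartheta_1u/\ell$, and abbreviate $\varphi(u/h-i)$ to $\varphi$. Put

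$$\lambda=1+\varepsilon h^{1+\alpha/2}\frac d{du}\big[\varphi\cos(\psi+\vartheta)\big],\qquad
Z=\begin{cases}-\varepsilon h^{\alpha/2}\varphi\sin\psi&(\kappa=1),\\[2pt] \varepsilon h^{1+\alpha/2}\dfrac d{du}[\varphi\cos\psi]&(\kappa=2).\end{cases}$$

Elsewhere in $[0,\ell]$, put $\lambda=1$ and $Z=0$.

Condition on grids satisfying the hypothesis. The observation from a block with one node has a law that does not involve $z$. At a coincidence, the joint law depends on $z$ only through the phase difference

$$\psi(\tau)+\vartheta(\tau)-\psi(\sigma)=(\vartheta_0-t\eta_0)+(\vartheta_1-t\eta_1)\tau/\ell .$$

So the law of the data is constant as $z$ moves in the direction $\eta=(1,\eta_0,\eta_1)$.

Next we compute $\theta$. Averaged over $\Phi_i$, the function $Z(\lambda-1)/(\varepsilon^2h^\alpha)$ has main term $\frac12t\varphi^2\cos\vartheta$ if $\kappa=1$, and $\frac12(\varphi'^2+t^2\varphi^2)\cos\vartheta$ if $\kappa=2$. The remainder is a constant multiple of $\varphi\varphi'\sin\vartheta$, plus $O(h/\ell)$. Now $\int\varphi\varphi'=0$, the function $\vartheta$ varies by $O(h/\ell)$ on a block, $Z$ is centred, and blocks are independent. Hence

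$$\theta=\varepsilon^2h^\alpha\Theta(z)+O_{L^2}(\ell^{-1/2}),\qquad\Theta(z)=\gamma(t)\int_0^1\cos(\vartheta_0+\vartheta_1s)\,ds,$$

where $\gamma(t)$ is $t/2$ or $(\|\varphi'\|_2^2+t^2)/2$ respectively.

We have $\nabla\Theta(z_0)=(\gamma'(1),0,0)$ with $\gamma'(1)\ge1/2$, and $|\eta|<9$. So there is a constant $\rho>0$ such that $\eta\cdot\nabla\Theta\ge1/4$ on the ball $B$ of radius $10\rho$ about $z_0$.

For $|z-z_0|\le\rho$, the parameters $z$ and $z+\rho\eta$ lie in $B$ and give the same law of the data. Their conditional risks sum to at least $\varepsilon^2h^\alpha\rho/4-O(\ell^{-1/2})$. Integrating over $z$ and then over the grids bounds the Bayes risk of the uniform prior on $B$ below by $ch^\alpha$. ∎

*Proof of the lower bound in Theorem 2.* Take $h=\ell^{-1/(2\alpha+2\kappa+1)}$, so that $\ell h=h^{-2\alpha-2\kappa}$. The coincidences are points of a translated planar lattice with cell area at least 1. They lie in a parallelogram of area $2\ell h$.

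If there are $N$ coincidences and they are not collinear, triangulating them gives at least $N-2$ triangles, each of area at least $1/2$. Thus $N\le4\ell h+2\le6\ell h$.

If they are collinear and occur in both outer thirds of $[0,\ell]$, their line has the form in Lemma 9, with $|\eta_1|\le6$ and $|\eta_0|\le3$.

Hence one of the following three events has probability at least $1/3$:

- the blocks in the left third contain at most $6\ell h$ coincidences;
- the same holds for the right third;
- the event of Lemma 9 occurs.

Apply Lemma 8 or Lemma 9. The constants do not depend on the design. ∎

*Proof of the second half of Theorem 1.* After relabelling axes, some $k/p_1+l/q_1$ equals a constant $\xi$ on an event $E$ of positive probability. Fix $h\le h_0$ with $(|k|+|l|)h<1/8$.

Suppose $\xi=0$. Then $kl\neq0$, and on $E$ all differences $\sigma-\tau$ lie in one coset of $(p_1/|k|)\mathbb Z$. Its spacing exceeds $2h$, so $\sigma-\tau$ is the same at all coincidences. Lemma 9 applies with $\eta_1=0$.

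Suppose $\xi\neq0$. The value $y=k\sigma/p_1+l\tau/q_1$ modulo 1 is the same for all pairs of nodes. Choose an arc $I$ of length $1/4$ with $\mathbb P(E\cap\{y\in I\})>0$. On $E$, a coincidence in block $i$ forces $\xi ih$ to be within $1/8$ of $y$ modulo 1.

Let $\mathcal A$ consist of the blocks with $\xi ih\in I+1/2$ modulo 1. As $0<|\xi|h<1/8$, these occupy a positive fraction of $[0,\ell]$. They contain no coincidences on $E\cap\{y\in I\}$, so Lemma 8 applies. ∎

### A.5. Impossibility with one presence/absence map

The proof of Theorem 4 uses the fact that a single map involves only finitely many exponential moments of the integrated intensity at each pixel corner.

**Prescribing exponential moments.** Let $M=2^d$ and $\mathcal I=\{\pm1,\dots,\pm M\}$. Consider the map

$$(t_1,\dots,t_{2M})\mapsto\Big(\frac1{2M}\sum_je^{mt_j}\Big)_{m\in\mathcal I}.$$

Its Jacobian is nonsingular when the $t_j$ are distinct, because a nontrivial combination of $2M$ distinct real exponentials has fewer than $2M$ real zeros. Invert the map locally and choose one coordinate of the inverse uniformly at random. This gives a random smooth function $\xi$, defined near $0\in\mathbb R^{\mathcal I}$ and having finitely many realisations, such that

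$$\mathbb Ee^{m\xi(v)}=c_m(1+v_m)\qquad(m\in\mathcal I)\tag{8}$$

for constants $c_m>0$.

**Two types of cube.** Let $\phi\ne0$ be smooth, supported in $[1/3,2/3]$ and sufficiently small. On the unit cube put

$$A(u)=\phi(u_1),\qquad B(u)=\phi(u_2)\cdots\phi(u_d),\qquad y=1+AB .$$

Let $\varrho$ be smooth, compactly supported in $(0,1)^d$ and equal to 1 on $O=(1/4,3/4)^d$. For $i\in\mathcal I$, let $v^i\in\mathbb R^{\mathcal I}$ have coordinates $v^i_m=\mathbb I\{m/i\ge1\}$.

Choose a type $T\in\{+,-\}$ uniformly. Take independent copies $\xi_i,\xi_i'$ of $\xi$ and independent random signs $s_i$. Put $s_i'=s_i$ if $i$ has sign $T$, and otherwise let $s_i'$ be a new independent sign. Define

$$G=\varrho\Big[\mathbb I\{T=-\}\log y+\sum_{i\in\mathcal I}\big(\xi_i(s_iAv^i)+\xi_i'(s_i'Bv^i)\big)\Big].$$

We claim that, for every $u$ and every integer $|m|\le M$,

$$\mathbb E[e^{mG(u)}\mid T=+]=\mathbb E[e^{mG(u)}\mid T=-].\tag{9}$$

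If $AB=0$ at $u$, then $G(u)$ involves at most one of the two families of signs, so its law does not depend on $T$.

Otherwise $\varrho(u)=1$. Let $m\neq0$. By (8), the $i$th summand contributes the factor $c_m^2y$ if $v^i_m=1$ and $i$ has sign $T$, and the factor $c_m^2$ otherwise. Apart from the common factor $c_m^{4M}$, the two sides of (9) are $y^{\max(m,0)}$ and $y^my^{\max(-m,0)}$. These are equal.

**Two covariates.** Write $\partial=\partial_1\cdots\partial_d$ and $f=\partial\log y$. This function is nonzero and compactly supported in $O$. On $O$, each term $\xi_i(\cdot)$ or $\xi_i'(\cdot)$ is constant in at least one coordinate, since $d\ge2$. Hence $\partial G=\mathbb I\{T=-\}f$ on $O$. Put

$$\lambda=\mu+\partial G,\qquad\lambda^*=\lambda+\big(\mathbb I\{T=+\}-\mathbb I\{T=-\}\big)f,$$

with a constant $\mu$ so large that both are at least 1. Off $O$ they are equal. On $O$, the pair $(\lambda,\lambda^*)$ is $(\mu+f,\mu)$ for type $-$ and $(\mu,\mu+f)$ for type $+$.

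Together with (9), this shows that for all points $\sigma,\tau$ of the cube, all integers $|m|\le M$ and all bounded $g$,

$$\mathbb E\big[g(\lambda(\sigma),\lambda^*(\sigma))e^{mG(\tau)}\big]=\mathbb E\big[g(\lambda^*(\sigma),\lambda(\sigma))e^{mG(\tau)}\big].\tag{10}$$

Repeat the construction independently in each half-open integer unit cube contained in $W$. Put $G=0$ outside these cubes, and $\lambda=\lambda^*=\mu$ on the rest of $W$. Compare the priors

$$\boldsymbol Z=(1,\log\lambda,\log\lambda^*),\ \ \beta=(0,1,0)\qquad\text{and}\qquad\boldsymbol Z=(1,\log\lambda^*,\log\lambda),\ \ \beta=(0,0,1).$$

Both have intensity $\lambda$.

**Equality of laws.** Given the grids, the law of the data is determined by the quantities

$$\mathbb E\Big[\prod_\sigma g_\sigma(\boldsymbol Z(\sigma))\,\exp\Big(-\int_{U\cap W}\lambda\Big)\Big],$$

where the $g_\sigma$ are bounded and $U$ is a finite union of response pixels. Integrating $\partial G$ over each pixel gives

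$$\int_{U\cap W}\lambda=\mu|U\cap W|+\sum_\tau m_\tau G(\tau),$$

with integers $|m_\tau|\le2^d$. Each unit cube contains at most one node of each grid. The expectation factorises over cubes, and by (10) each factor is the same under both priors. So the data have the same law.

**Membership of the class.** The covariates and their gradients are uniformly bounded on $W$, so (1) holds for large $K$. Since $f$ is not constant on $O$, the matrix $\mathbb E\int_O\boldsymbol Z\boldsymbol Z^{\mathrm T}$ is positive definite. By the law of large numbers, (4) holds with probability tending to one when $K$ is large.

The two values of $\beta$ are $\sqrt2$ apart, so the two error probabilities sum to at least 1. Both priors give $\mathcal M_\ell$ probability $1-o(1)$, and Theorem 4 follows. ∎

### A.6. Consistency with two presence/absence maps

Put $N=nh^{3d}=\ell^{d-1/2}$ and $B_h=(0,h]^d$. Unlabelled sums are over triples.

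Given the grids, $V$ is independent of $X\cap S$, and $\mathbb P(V=1)\ge c$ because $\lambda$ and the pixel sizes are bounded. Each $\tau$ belongs to at most one triple. Each triple involves $X$ only within a bounded distance of $\tau$. Hence the conditional variance of a sum over triples is at most $C$ times the sum of the conditional second moments.

**Curvature.** Let $f$ be a product of two components of $\boldsymbol Z$. Apply Lemma 6(c) successively to the sums over $\sigma$, $\tau'$ and $\tau$, conditioning on the other grids. Each function being summed is bounded by $Ch^d$, and $\int_{B_h}\prod_rv_r\,dv=(h^2/2)^d$. This gives

$$a_pa_qa_{q'}\sum|S|f(\sigma)=2^{-d}h^{3d}\int f+O_{L^1}(nh^d\ell^{-1/2}),$$

where $q'$ gives the sides of the second response grid. The error is $O(N\ell^{-1/6})$. By (4), $\sum|S|\boldsymbol Z(\sigma)\boldsymbol Z(\sigma)^{\mathrm T}\ge cNI$ with probability tending to one.

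Inserting the factors $V$ leaves the conditional mean at least $c$ times this matrix. The entries then have conditional variance at most $C\sum|S|$. Integrating over the three positions gives $\mathbb E\sum|S|\le CN$. Therefore, with probability tending to one,

$$-\nabla^2Q\ge cNI\quad\text{on }|\beta|\le K.\tag{11}$$

**Score.** At the true $\beta$, a summand of $\nabla Q$ has conditional mean

$$\mathbb P(V=1)\,\boldsymbol Z(\sigma)\Big(1-e^{-\int_S\lambda}-|S|\lambda(\sigma)\Big).$$

Its norm is at most $C\int_{\tau+B_h}|\boldsymbol Z(u)-\boldsymbol Z(\sigma)|\,du+Ch^d|S|$. Integrate over the three positions. The expected sum of these bounds is at most

$$Ch^d\int_{B_h}\int_{B_h}\int_W|\boldsymbol Z(u+v)-\boldsymbol Z(u+v')|\,du\,dv\,dv'+CNh^d\le CNh^{\alpha/2},$$

by (1) and Cauchy–Schwarz. The conditional variance of each component of $\nabla Q(\beta)$ is at most $C\sum|S|$. Thus

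$$\mathbb E|\nabla Q(\beta)|\le C(Nh^{\alpha/2}+N^{1/2})\le CNh^{\alpha/2}.$$

On the event (11), the first-order condition at $\tilde\beta$ gives $cN|\tilde\beta-\beta|\le|\nabla Q(\beta)|$. Since $h^{\alpha/2}=\ell^{-\alpha/(12d)}$, Theorem 5 follows. ∎
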